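# For Which Classes Is a Local Linear Smoother Best?

Claude

*Autonomous unpublished manuscript*

Fan (1992) showed that the local linear smoother with the Epanechnikov kernel is 100% efficient among linear smoothers, over a class of functions tailored to the point of estimation. In this article we ask how far that result can be extended when the class is arbitrary. We work at interior points of the white noise model, with regular symmetric unimodal kernels, nonrandom bandwidths tending to 0, and risks that decay at least polynomially. It is shown that a kernel $K$ can be 100% efficient at only one rate, $n^{-r+o(1)}$ with $r=\int K^2/K(0)$. For a nonuniform kernel, one explicit inequality decides whether this is possible at no point, at countably many points, or at all points. At the classical rate $n^{-4/5}$, no kernel and no class give 100% efficiency at uncountably many points, although any countable set can be covered. Where the maximum bias is asymptotically proportional to the squared bandwidth, the efficiency is almost everywhere at most a sharp constant, about 98.7%. In contrast, the normal kernel is 100% efficient at all interior points over a single class of Hölder type, at the rate $n^{-1/\sqrt2}$. This example carries over to random designs. So do the necessary conditions for 100% efficiency, for classes that are uniformly Lipschitz up to affine terms.

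KEY WORDS: Hölder class; Linear smoother; Local linear regression; Minimax efficiency; Optimal kernel; Regular variation.

## 1. INTRODUCTION

Suppose that a regression function $m$ is to be estimated at a point $x$. A standard way to judge a smoother is to compare its maximum mean squared error over a class of functions with the smallest maximum that any linear smoother can achieve. Fan (1992) made this comparison for the class

$$|m(t)-m(x)-m'(x)(t-x)|\le C(t-x)^2/2\quad\text{for all }t. \tag{1.1}$$

He found efficiencies of 100%, 95.12%, and 92.95% for the local linear smoothers with the Epanechnikov, normal, and uniform kernels. He also pointed out that the best smoother depends on the class.

Two questions follow. The class (1.1) changes with $x$. Is there a single class over which the Epanechnikov smoother is best at every point? And would some other class give 100% to the normal or the uniform kernel? Both questions concern all classes at once, so they cannot be settled by computing the minimax risk of familiar ones.

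Table 1 summarizes our answers, under the conventions of Section 2. Each kernel has its own exponent $r$, and 100% efficiency forces the risk to be $n^{-r+o(1)}$. The class need not be convex, smooth, or invariant under shifts or changes of scale.

*Table 1. Where, and at What Rate, 100% Efficiency Is Possible*

| Kernel | Exponent $r$ | Smoothness $\beta$ | Points that one class can cover |
|---|---|---|---|
| Triangular | $2/3$ | $1$ | All interior points |
| Normal | $1/\sqrt2$ | $(1+\sqrt2)/2$ | All interior points |
| Epanechnikov | $4/5$ | $2$ | Any countable set, and no more |
| Tricube | $405/494$ | $405/178$ | Any countable set, and no more |
| Uniform | $1$ | | None, unless the risk is $n^{-1+o(1)}$ |

Most earlier work starts from a class and derives a kernel. Sacks and Ylvisaker (1978) did this for classes like (1.1). Donoho and Liu (1991), Donoho and Low (1992), and Donoho (1994) developed the theory for convex classes. For convex classes with exact scaling, the relation $r=\int K^2/K(0)$ can be read off from their formulas. Zhao (1997) found the optimal kernel under a bound on the second derivative, and it is not the Epanechnikov kernel. Armstrong and Kolesár (2020) showed that local polynomials remain highly efficient over such Hölder classes. Their general theory assumes that bias and variance are asymptotic to powers of the bandwidth. Here the scaling is deduced from efficiency itself, and the loss under Zhao's class turns out to be the smallest possible on a set of positive measure, in the sense of Theorem 3.

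Maxiset theory does start from the estimator, but it mainly concerns rates rather than constants (see Bertin and Rivoirard 2009). Ermakov (2017) obtained exact minimax results on a maxiset, and Cline (1988) characterized admissible kernels, both for integrated loss.

Section 3 derives the exponent of a kernel, and Section 4 describes the sets on which it can be best. Section 5 bounds the efficiency in other cases, including orthogonal series. Section 6 returns to random designs. The theorems are proved in the Appendix.

## 2. LOCAL LINEAR SMOOTHERS AND THEIR EFFICIENCY

The following conditions are assumed throughout.

1. The design density $f$ is positive and Lipschitz on $[0,1]$. The conditional variance $\sigma^2$ is positive and continuous there.
2. The kernel $K$ is a symmetric density, nonincreasing on $[0,\infty)$. Either it is the standard normal density, or it is Lipschitz on $(-1,1)$ and vanishes elsewhere.

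Write $v=\sigma^2/f$, $K_h(t)=K(t/h)/h$, $c_K=\int u^2K(u)\,du$, and $d_K=\int K^2$. Until Section 6 we use the white noise form of the regression model,

$$dY(t)=m(t)\,dt+(v(t)/n)^{1/2}\,dW(t),\qquad 0\le t\le1. \tag{2.1}$$

A *class* $\mathcal F$ is any nonempty set of bounded Borel functions on $[0,1]$ that does not depend on $n$. A linear smoother is $\int w\,dY$ with $w\in L^2[0,1]$. Put $\langle\psi,w\rangle=\int\psi wv$ and $\|w\|^2=\langle w,w\rangle$, so that two smoothers have covariance $\langle\psi,w\rangle/n$. The maximum bias and the linear minimax risk at $x$ are

$$b_x(w)=\sup_{m\in\mathcal F}\Big|\int wm-m(x)\Big|,\qquad R(n)=\inf_w\{b_x(w)^2+\|w\|^2/n\}.$$

With $u=(t-x)/h$, the local linear smoother has the weight function

$$w_{x,h}(t)=f(t)K_h(t-x)\frac{s_2-us_1}{s_0s_2-s_1^2},\qquad s_l=\int_0^1K_h(t-x)u^lf(t)\,dt. \tag{2.2}$$

It is unbiased for affine functions. Because $s_l=f(x)\int u^lK+O(h)$, we have for small $h$

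$$|w_{x,h}(t)-K_h(t-x)|\le Mh(1+u^2)K_h(t-x),\qquad 0\le t\le1, \tag{2.3}$$

with a constant $M$. Hence, as $h\to0$,

$$h\langle w_{x+yh,\,ah},\,w_{x,h}\rangle\to v(x)(K_a*K)(y). \tag{2.4}$$

These statements are uniform for $(x,y,a)$ in compact subsets of $(0,1)\times\mathbb R\times(0,\infty)$.

For nonrandom bandwidths $h_n$, let $Q(n)=b_x(w_{x,h_n})^2+\|w_{x,h_n}\|^2/n$ be the maximum risk.

*Definition 1.* The kernel $K$ is *fully efficient* at $x\in(0,1)$ over $\mathcal F$ if there are bandwidths $h_n\to0$ such that $R(n)/Q(n)\to1$ and $Q(n)=O(n^{-\varepsilon})$ for some $\varepsilon>0$. The set of such points is denoted by $E(K,\mathcal F)$.

The bandwidths may depend on $x$, $\mathcal F$, $f$, and $\sigma$. We let $n$ be real. This changes nothing, because $R(n)$ is nonincreasing and $nR(n)$ is nondecreasing. When $Q(n)\sim cn^{-r}$, efficiency is measured in terms of sample size by $(R/Q)^{1/r}$, as in Fan (1992).

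## 3. THE RATE OF A KERNEL

Define

$$r=d_K/K(0),\qquad D=K(0)-d_K,\qquad \beta=\frac{d_K}{2D}=\frac{r}{2(1-r)}.$$

The uniform kernel has $r=1$. Every other kernel satisfying Condition 2 has $0<r<1$.

Our main tool is an approximate form of the usual first-order condition for a minimax linear estimator (compare Donoho 1994).

*Lemma 1.* Let $b=b_x(w)$ and $Q=b^2+\|w\|^2/n<\infty$. Suppose that $R(n)\ge(1-\eta^2)Q$ with $0<\eta\le1$. If $\gamma\in\{0,1\}$ and $\sup_{\mathcal F}|\int\psi m-\gamma m(x)|\le c$, then

$$|\langle\psi,w\rangle/n-\gamma Q|\le bc+\eta\,(3Q/2+c^2+\|\psi\|^2/n). \tag{3.1}$$

*Proof.* For $s=\pm\eta$, the smoother $(1-s\gamma)w+s\psi$ has maximum bias at most $(1-s\gamma)b+\eta c$. Its maximum risk is therefore at most

$$Q+2\eta bc+2s(\langle\psi,w\rangle/n-\gamma Q)+2\eta^2(Q+c^2+\|\psi\|^2/n).$$

This is at least $(1-\eta^2)Q$ for both signs of $s$, which gives (3.1). ∎

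For an arbitrary class it may seem that no $\psi$ with a known bias is available. But the smoother supplies its own competitors, namely the weights that it uses at other sample sizes and at other points. Other sample sizes give the following result.

*Theorem 1.* Let $K$ be fully efficient at $x$ over some class, with bandwidths $h_n$. Then

$$R(\lambda n)/R(n)\to\lambda^{-r}\ \text{ for every }\lambda>0,\qquad R(n)\sim\frac{v(x)K(0)}{nh_n}. \tag{3.2}$$

In particular $R(n)=n^{-r+o(1)}$, and the variance accounts asymptotically for the fraction $r$ of the risk.

*Remark 1.* The reason is as follows. The weights used at a much larger sample size have negligible bias, so by (3.1) their covariance with the present smoother must be close to the whole risk. They are also concentrated near $x$, so this covariance is about $v(x)K(0)/(nh_n)$. The variance is about $v(x)d_K/(nh_n)$. Its share of the risk is thus $r$, and this share determines how fast the risk falls with $n$.

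## 4. CLASSES FOR WHICH A KERNEL IS BEST

Consider the following condition on the kernel at a point $y$:

$$|(K_a*K)(y)-K(y)|\le Da^\beta\quad\text{for all }a>0. \tag{4.1}$$

Equality always holds when $y=0$ and $a=1$.

*Theorem 2.* Let $K$ be nonuniform.

(a) If (4.1) fails at $y=0$, then $E(K,\mathcal F)$ is empty for every class.

(b) Suppose that (4.1) holds at $y=0$ but fails at another continuity point of $K$. Then $E(K,\mathcal F)$ is at most countable for every class. Every countable subset of $(0,1)$ is contained in $E(K,\mathcal F)$ for some class.

(c) If (4.1) holds at every continuity point of $K$, then $E(K,\mathcal F)=(0,1)$ for some class. This case can occur only if $r<4/5$.

Theorems 1 and 2 answer the first question of Section 1.

*Corollary 1.* For every kernel satisfying Condition 2 and every class, the points at which the kernel is fully efficient with risk $n^{-4/5+o(1)}$ form an at most countable set.

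We now verify Table 1. Put

$$\Delta(a)=K(0)-(K_a*K)(0)=\int\{K(0)-K(au)\}K(u)\,du\ge0.$$

If $K$ is Lipschitz on the line, then $\Delta(1)=D$ and $\Delta'(1)=-\int uK'K=d_K/2=\beta D$. So (4.1) holds at 0 whenever $\log\Delta(e^t)$ is concave in $t$. Marginals of log-concave functions are log-concave (Prékopa 1973). It therefore suffices that $K(e^s)$ and $K(0)-K(e^s)$ be log-concave in $s$.

Take the normal kernel, or $K\propto(1-|u|^p)_+^q$ with $p,q\ge1$. The first function is clearly log-concave. For the normal kernel, the logarithmic derivative of the second is $2z/(e^z-1)$ with $z=e^{2s}/2$. For the other kernels, with $z=e^{ps}$, it is

$$p\Big[\int_0^1\Big(\frac{1-\lambda z}{1-z}\Big)^{q-1}d\lambda\Big]^{-1}\ \text{ if }z<1,\qquad 0\ \text{ if }z>1.$$

Both derivatives are nonincreasing, so all these kernels satisfy (4.1) at 0.

The Epanechnikov and tricube kernels have $r\ge4/5$ and hence fall under (b). The triangular kernel has Lipschitz constant 1, so the left side of (4.1) is at most $a\int|u|K=a/3=Da$. For the normal kernel, $K-K_a*K$ has a nonnegative Fourier transform, so its modulus is largest at 0. These two kernels fall under (c).

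*Remark 2.* Case (a) also occurs. If a nonuniform kernel has a jump $K(1-)>0$, then the right derivative of $\Delta$ at 1 is $\beta D+K(1-)^2$, and (4.1) fails at 0. Thus a truncated normal kernel is never fully efficient.

For the normal kernel itself there is a natural class. Let $\beta=(1+\sqrt2)/2$ and $C>0$. Let $\mathcal G$ consist of the restrictions to $[0,1]$ of the bounded continuous functions on the line with

$$\sup_t|(K_h*m)(t)-m(t)|\le Ch^\beta\quad\text{for all }h>0. \tag{4.2}$$

This is a Hölder ball of order $\beta$ in an equivalent seminorm (Taibleson 1964). It depends on neither $x$ nor the design.

*Corollary 2.* The normal kernel is fully efficient over $\mathcal G$ at every $x\in(0,1)$, with

$$h_n=\Big(\frac{Dv(x)}{C^2n}\Big)^{1-1/\sqrt2},\qquad R(n)\sim\frac{v(x)}{\sqrt{2\pi}\,nh_n}.$$

Over no class is it fully efficient at a rate other than $n^{-1/\sqrt2+o(1)}$.

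## 5. BOUNDS ON EFFICIENCY

Corollary 1 does not say how much is lost. To measure the loss, let

$$J=\inf\Big\{\int_{\mathbb R}g^2:\ g(0)=1,\ g'\text{ has Lipschitz constant at most }1\Big\}.$$

This is the extremal problem of Fuller (1961), and $J=1.528\ldots$ (see Zhao 1997). Let $e(K)=3/(5\sqrt{5c_K}\,d_K)$ be Fan's efficiency over (1.1).

*Theorem 3.* Let $\mathcal F$ be any class. Consider the points $x$ at which $b_x(w_{x,h})\sim c_KC(x)h^2/2$ as $h\to0$, with $0<C(x)<\infty$. At all such points outside a Lebesgue null set,

$$R(n)\le\frac15\Big(\frac{4\sqrt{C(x)}\,v(x)}{Jn}\Big)^{4/5}(1+o(1)). \tag{5.1}$$

Consequently, at those points and for all bandwidths $h_n\to0$,

$$\limsup\Big(\frac{R(n)}{Q(n)}\Big)^{5/4}\le\frac{16\sqrt2}{15J}\,e(K)=.987\ldots\times e(K). \tag{5.2}$$

Both bounds are attained at every $x\in(0,1)$, with the best bandwidths, by the class of functions whose derivative has Lipschitz constant at most $C$.

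So the Epanechnikov kernel can reach 100% on a countable set, but under this bias condition only 98.7% on a set of positive measure.

Next, call a sequence of linear smoothers $w_n$ *nested* if

$$\langle w_n,w_{n'}\rangle=(1+o(1))\min(\|w_n\|^2,\|w_{n'}\|^2)\quad\text{as }n,n'\to\infty.$$

By (2.3), uniform kernel smoothers with $h_n\to0$ are nested. So are the truncated series estimators $w_n=\sum_{k\le N_n}\varphi_k(x)\varphi_k/v$, for any fixed system $\varphi_k$ that is orthonormal with respect to the weight $1/v$.

*Theorem 4.* Suppose that a nested sequence has maximum risk $Q(n)\sim cn^{-s}$ at $x$ over some class, where $c>0$ and $0<s<1$. Then

$$\limsup\,(R(n)/Q(n))^{1/s}\le\{(2-s)^{2-s}4^{s-1}\}^{1/s}.$$

At $s=4/5$ the bound is 92.95%, and the uniform kernel attains it over (1.1). Thus no change of class improves Fan's figure for that kernel at this rate, and no such truncated series exceeds it.

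Finally, one may hope for a class over which a local linear smoother is best among all estimators. The device of Sacks and Strawderman (1982), combined with Theorem 1, rules this out in the setting of Definition 1.

*Theorem 5.* Let $K$ be nonuniform and fully efficient at $x$ over some class. Then for large $n$ there is a nonlinear estimator with maximum risk at most $(1-c)Q(n)$, where $c>0$ depends only on $K$.

We do not determine the largest possible $c$. For the class (1.1), Fan (1993) showed that the gain is modest.

## 6. RANDOM DESIGNS

Now let $(X_j,Y_j)$, $j\le n$, be a random sample with design density $f$, regression function $m$, and conditional variance $\sigma^2$. Let $R^*(n)$ and $Q^*(n)$ be the linear minimax risk and the maximum risk of the sample local linear smoother at $x\in(0,1)$. Both are conditional on $X_1,\ldots,X_n$, as in Fan (1992). The errors need not be normal.

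*Theorem 6.* Suppose that every $m\in\mathcal F$ is an affine function plus a function with Lipschitz constant at most $\Lambda$. Let $h_n\to0$ and $Q(n)=O(n^{-\varepsilon})$ for some $\varepsilon>0$.

(a) $Q^*(n)/Q(n)\to1$ in probability.

(b) If $R^*(n)/Q^*(n)\to1$ in probability, then $x\in E(K,\mathcal F)$.

(c) For the kernel, class, and bandwidths of Corollary 2, $R^*(n)/Q^*(n)\to1$ in probability at every $x\in(0,1)$.

Hence Theorem 1, Corollary 1, and the impossibility statements of Theorem 2 apply to conditional efficiency over these classes.

## APPENDIX: PROOFS

### A.1 Proof of Theorem 1

Write $w_n=w_{x,h_n}$, $V_n=\|w_n\|^2/n$, and $\rho_n=V_n/Q(n)$. By (2.4), $V_n\sim v(x)d_K/(nh_n)$.

Let $n'\ge n$ depend on $n$ in such a way that $\|w_{n'}\|^2/n=O(Q(n))$. Lemma 1, with $\psi=w_{n'}$, $\gamma=1$, and $c=Q(n')^{1/2}$, gives

$$\Big|\rho_n\frac{\langle w_{n'},w_n\rangle}{\|w_n\|^2}-1\Big|\le\Big(\frac{R(n')}{R(n)}\Big)^{1/2}+o(1). \tag{A.1}$$

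This applies to $n'=tn$ for fixed $t\ge1$, because $\|w_{tn}\|^2/n\le tQ(tn)$. By (2.3), $\int|w_{n'}|=O(1)$ and $\sup|w_n|=O(1/h_n)$. So $|\langle w_{n'},w_n\rangle|\le M\|w_n\|^2$ for large $n$, with a constant $M\ge1$ free of $t$. Therefore

$$M\rho_n\ge1-(R(tn)/R(n))^{1/2}-o(1). \tag{A.2}$$

Using $w_n$ at sample size $\lambda n$ gives, for each fixed $\lambda>0$,

$$R(\lambda n)/R(n)\le1-\rho_n+\rho_n/\lambda+o(1). \tag{A.3}$$

*Step 1: the variance is not negligible.* Put $\theta=1-1/(5M)$. Choose an integer $k$ with $\theta^k\le1/4$ and $2^{-k\varepsilon}<1/4$. Call $j$ good if $R(2^{j+k})\le R(2^j)/4$. Since $R(n)=O(n^{-\varepsilon})$, there are infinitely many good integers.

If $j$ is good and $j-k\le i<j$, then $R(2^{i+2k})\le R(2^i)/4$ by monotonicity. Apply (A.2) with $t=4^k$ and then (A.3) with $\lambda=2$. We obtain

$$R(2^{i+1})\le\theta R(2^i), \tag{A.4}$$

provided that $i\ge i_0$, where $i_0$ does not depend on $j$. Hence $j-k$ is good if $j-k\ge i_0$. Descending from arbitrarily large good integers proves (A.4) for all $i\ge i_0$. It follows that $\kappa(t)=\limsup_nR(tn)/R(n)$ tends to 0 as $t\to\infty$. By (A.2), $\liminf\rho_n\ge1/M$.

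*Step 2: $\rho_n\to r$.* For fixed $t\ge1$, Step 1 gives $V_{tn}\le Q(tn)=O(V_n)$. So $h_{tn}/h_n$ is bounded away from 0 for large $n$, and in particular so is $h_{2n}/h_n$.

Fix $\delta>0$, and let $n'$ be the first of $tn,2tn,4tn,\ldots$ for which $a_n=h_{n'}/h_n\le\delta$. By the preceding remark, $a_n$ is bounded away from 0. Thus (A.1) and (2.4) apply, and

$$|\rho_n(K_{a_n}*K)(0)/d_K-1|\le\kappa(t)^{1/2}+o(1).$$

Now $(K_a*K)(0)\to K(0)$ as $a\to0$. Letting $\delta\to0$ and $t\to\infty$ gives $\rho_n\to r$, which is the second part of (3.2).

*Step 3: regular variation.* Applying (A.3) $l$ times with the factor $\lambda^{1/l}$ gives

$$\limsup R(\lambda n)/R(n)\le(1-r+r\lambda^{-1/l})^l.$$

The right side tends to $\lambda^{-r}$ as $l\to\infty$. The same bound for $1/\lambda$ supplies the matching lower limit. ∎

### A.2 Two Lemmas

The first is a standard saturation argument from approximation theory.

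*Lemma 2.* Let $L\in L^2(\mathbb R)$ satisfy $|K_a*L-L|\le c_KBa^2/2$ almost everywhere, for all small $a$. Then $L$ has a version whose derivative has Lipschitz constant at most $B$.

*Proof.* For smooth compactly supported $\phi$, we have $a^{-2}(K_a*\phi-\phi)\to c_K\phi''/2$ in $L^2$. Since $\int L(K_a*\phi-\phi)=\int\phi(K_a*L-L)$, it follows that $|\int L\phi''|\le B\int|\phi|$. So the distribution $L''$ is a function bounded by $B$. ∎

For nonuniform $K$, define $g_{z,h}(t)=h^\beta K((t-z)/h)$.

*Lemma 3.* Suppose that $b_x(w_{x,h})\le(D+o(1))h^\beta$. Suppose also that, for all small $h$, the class contains a function $m$ with $m(x)=g_{x,h}(x)$ and $|m|\le g_{x,h}$. Then $x\in E(K,\mathcal F)$, with bandwidths given by $nh^{2\beta+1}=v(x)/D$.

*Proof.* With these bandwidths,

$$Q(n)\le(D^2+Dd_K+o(1))h^{2\beta}=(DK(0)+o(1))h^{2\beta}.$$

The Cauchy–Schwarz inequality applied to $m(x)=\{m(x)-\int wm\}+\int wm$ gives the white noise form of Fan's inequality (4.2):

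$$R(n)\ge\frac{m(x)^2}{1+n\int m^2/v},\qquad m\in\mathcal F. \tag{A.5}$$

For the given $m$, the right side is at least $K(0)^2h^{2\beta}/(1+d_K/D+o(1))=(DK(0)+o(1))h^{2\beta}$. ∎

### A.3 Proof of Theorem 2

Let $x\in E=E(K,\mathcal F)$. The function $nR(n)$ is concave, nondecreasing, and regularly varying with index $1-r>0$. So for small $h$ there is $n=n_x(h)$ with $nR(n)=v(x)K(0)/h$, and $n_x(ah)/n_x(h)\to a^{-1/(1-r)}$.

Let $\tilde w_{x,h}$ be the efficient smoother at sample size $n_x(h)$, and let $B_x(h)$ be its maximum bias. By Theorem 1 its bandwidth is $h(1+o(1))$, and

$$B_x(h)^2\sim\frac{v(x)D}{n_x(h)h},\qquad\frac{B_x(ah)}{B_x(h)}\to a^\beta. \tag{A.6}$$

*Part (a).* Apply Lemma 1 with $n=n_x(h)$, $w=\tilde w_{x,h}$, $\psi=\tilde w_{x,ah}$, and $\gamma=1$. Multiply by $nh/v(x)$ and let $h\to0$. By (2.4) and (A.6), the result is (4.1) at $y=0$.

*Part (b), countability.* Let (4.1) fail at a continuity point $y\ne0$, for some $a$. Then for a sufficiently small $a'>0$,

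$$|(K_a*K)(y)-(K_{a'}*K)(y)|>D(a^\beta+a'^\beta). \tag{A.7}$$

Suppose that $E$ is uncountable. Then so is $E\cap I$ for some compact interval $I\subset(0,1)$. At each of its points we use finitely many limits as $h\to0$:

- the bandwidths of $\tilde w_{x,h}$, $\tilde w_{x,ah}$, and $\tilde w_{x,a'h}$, divided by $h$, tend to $1$, $a$, and $a'$;
- the relations (A.6) hold for $a$ and $a'$;
- $R/Q\to1$ at $n=n_x(h)$.

For each integer $l$, every point of $E\cap I$ has a positive rational threshold for $h$ below which all these hold to within $1/l$. Uncountably many points share one threshold $\delta_l$. Among them choose distinct $x$ and $x'$ with

$$h=|x-x'|/|y|<\min(\delta_l,1/l),$$

labeled so that $B_{x'}(h)\le B_x(h)$.

Take $\psi=\tilde w_{x',ah}-\tilde w_{x',a'h}$. Both terms estimate $m(x')$, so

$$\sup_{\mathcal F}\Big|\int\psi m\Big|\le B_{x'}(ah)+B_{x'}(a'h)\le(a^\beta+a'^\beta+2/l)B_x(h).$$

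Apply Lemma 1 at $x$, with $n=n_x(h)$, $w=\tilde w_{x,h}$, and $\gamma=0$. Multiply by $nh/v(x)$ and let $l\to\infty$. The convolutions are even and (2.4) is uniform on $I$, so the limit contradicts (A.7).

*Part (c).* The continuous functions $K_a*K$ converge to $K$ uniformly off $\{\pm1\}$ as $a\to0$. So $K$ has no jump, and it is Lipschitz on the line.

Suppose that $\beta\ge2$. By Lemma 2, $K'$ has Lipschitz constant at most $B=2D/c_K$. As $K'(0)=0$, this gives $K(0)-K(u)\le Bu^2/2$. Both sides integrate against $K$ to $D$, so equality holds wherever $K>0$. Then $K$ is a truncated parabola, whose derivative is discontinuous. This contradiction shows that $\beta<2$, that is, $r<4/5$.

Take $\mathcal F=\{g_{z,\eta}:0\le z\le1,\ 0<\eta\le1\}$. Rescaling (4.1) gives

$$|K_h*g_{z,\eta}-g_{z,\eta}|\le Dh^\beta\quad\text{on }\mathbb R. \tag{A.8}$$

These functions are uniformly Hölder with exponent $\alpha=\min(\beta,1)$. Extend $w_{x,h}$ by 0. Both it and $K_h(\cdot-x)$ integrate to 1. By (2.3) and the decay of $K$,

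$$\int_{\mathbb R}|w_{x,h}(t)-K_h(t-x)|\,|t-x|^\alpha\,dt=O(h^{1+\alpha})=o(h^\beta). \tag{A.9}$$

So Lemma 3 applies at every $x\in(0,1)$.

*Part (b), construction.* The normal kernel falls under (c), so here $K$ vanishes outside $(-1,1)$. Let $x_1,x_2,\ldots$ be distinct points of $(0,1)$. Put $\ell_1=1/2$ and $\ell_j=\frac12\min_{i<j}|x_i-x_j|$ for $j>1$. Define

$$\delta_j=2^{-j}\ell_j^{\beta+2},\qquad I_j=(x_j-\delta_j,x_j+\delta_j),\qquad N_i=\bigcup_{j>i}I_j.$$

Note that $x_i\notin N_i$. Let $\mathcal F$ consist of the functions $g_{x_k,\eta}1_{N_k^c}$ with $k\ge1$ and $0<\eta\le\delta_k$.

Fix $i$ and let $h<\delta_i$ be small. If $j>i$ and $I_j$ meets $[x_i-h,x_i+h]$, then $\ell_j\le h$. So $N_i$ covers a length of at most $2h^{\beta+2}$ in this window, and $\int_{N_i}|w_{x_i,h}|=O(h^{\beta+1})$. We bound the bias at $x_i$ according to $k$.

- If $k<i$, the function vanishes on $I_i$ and the bias is 0.
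- If $k>i$, the function is bounded by $K(0)$ and vanishes outside $N_i$. The bias is $O(h^{\beta+1})$.
- If $k=i$, write $g=g_{x_i,\eta}$. Up to $O(h^{\beta+1})$, the absolute bias is $\int w_{x_i,h}\{g(x_i)-g\}$. Because $g(x_i)-g\ge0$, (2.3) and (4.1) at 0 bound this by $(1+O(h))Dh^\beta$.

These bounds are uniform in $k$ and $\eta$, so Lemma 3 applies at $x_i$. ∎

### A.4 Proof of Corollary 2

Multiplying the class by a constant amounts to rescaling $n$, so we may take $C=D$. By (A.8), $\mathcal G$ contains every $g_{z,\eta}$.

Let $m$ satisfy (4.2), and put $m_h=K_h*m$. Then $m_h-m_{\sqrt2h}=K_h*(m-m_h)$, and its $l$th derivative is $O(h^{\beta-l})$, uniformly in $m$. Recall that $1<\beta<2$. Summing over the bandwidths $2^{j/2}h$ with $j\ge0$ gives $m_h''=O(h^{\beta-2})$, since $m_H''\to0$ as $H\to\infty$ for bounded $m$. Summing over $j<0$ shows that $m'$ exists and that $m'-m_h'=O(h^{\beta-1})$. Taking $h=|s-t|$, we get

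$$|m'(s)-m'(t)|\le M|s-t|^{\beta-1} \tag{A.10}$$

with $M$ free of $m$.

Subtracting the tangent at $x$ changes the bias of neither $w_{x,h}$ nor $K_h(\cdot-x)$. Then (A.9) with $\alpha=\beta$ shows that the two biases differ by $O(h^{1+\beta})$. Lemma 3 gives the first assertion, and Theorem 1 gives the rest. ∎

### A.5 Proof of Theorem 3

For rational $q>0$ and integer $k\ge1$, let $A_{q,k}$ be the set of $z\in(0,1)$ with $b_z(w_{z,h})\le c_Kqh^2/2$ for all $h<1/k$. Outside a null set, every point is a Lebesgue density point of the closure of each $A_{q,k}$ that contains it. Fix such a point $x$ satisfying the bias condition, and write $C=C(x)$.

Define $h$ by $nC^2h^5=v(x)$. For every rational $q>C$ there is $k$ with $x\in A_{q,k}$. By the density property, for every real $y$ there are $z_n\in A_{q,k}$ with $(z_n-x)/h\to y$.

Let $\varrho=\limsup R(n)/(C^2h^4)$. It is finite, and we may assume that it is positive. Along a subsequence attaining it, choose smoothers $w_n$ with maximum risk $(1+o(1))R(n)$. Put

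$$L_n(u)=h\,w_n(x+hu)\{v(x+hu)/v(x)\}^{1/2},$$

extended by 0, so that $\|w_n\|^2/n=C^2h^4\int L_n^2$. Along a further subsequence, $b_x(w_n)/(Ch^2)\to b$ and $L_n\to L$ weakly in $L^2$, with

$$b^2+\int L^2\le\varrho. \tag{A.11}$$

By (2.3), $\langle w_{z_n,ah},w_n\rangle/(nC^2h^4)\to(K_a*L)(y)$. Apply Lemma 1 first with $\psi=w_{x,ah}$ and $\gamma=1$. Apply it again with $\psi=w_{z_n,ah}-w_{z_n,a'h}$ and $\gamma=0$. Letting $n\to\infty$ and then $q\downarrow C$, we find for all $y$, $a$, and $a'$ that

$$|(K_a*L)(0)-\varrho|\le c_Kba^2/2,\qquad|(K_a*L-K_{a'}*L)(y)|\le c_Kb(a^2+a'^2)/2.$$

Let $a'\to0$. By Lemma 2, $L'$ has Lipschitz constant at most $b$. The first inequality then gives $L(0)=\varrho$. Also $b>0$, because $L$ is a nonzero element of $L^2$.

Rescaling the definition of $J$ gives $\int L^2\ge J\varrho^{5/2}b^{-1/2}$. By (A.11) and minimization over $b$,

$$\varrho\ge b^2+J\varrho^{5/2}b^{-1/2}\ge5(J/4)^{4/5}\varrho^2.$$

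This is (5.1). Minimizing $c_K^2C^2h^4/4+v(x)d_K/(nh)$ over $h$ then gives (5.2).

For the class in the last assertion, the bias condition holds with $C(x)=C$, by Taylor's theorem and the example of a parabola. Use (A.5) with $m(t)=Ch^2g((t-x)/h)$, where $g$ nearly attains $J$ and $nC^2h^5J=4v(x)$. This gives the reverse of (5.1). ∎

### A.6 Proof of Theorem 4

Extend the sequence to real $n$ by $w_n=w_{\lfloor n\rfloor}$, and write $b_n=b_x(w_n)$. Put $\tau=1-s/2$ and $t_0=\tau/2$. Let $T$ and $T'$ be independent, with $P(T>t)=P(T'>t)=(t/t_0)^{-\tau}$ for $t\ge t_0$, and let $S=\min(T,T')$.

The average $\bar w=Ew_{Tn}$ exists in $L^2$, because $\|w_{tn}\|=O(t^{(1-s)/2})$ and $(1-s)/2<\tau$. Nestedness gives

$$\|\bar w\|^2\le(1+o(1))E\|w_{Sn}\|^2.$$

The law of $T$ has density $\frac12(t/t_0)^\tau$ with respect to that of $S$. By the Cauchy–Schwarz inequality,

$$b_x(\bar w)^2\le(Eb_{Tn})^2\le E(Sb_{Sn}^2)\;E\frac{(S/t_0)^{2\tau}}{4S}.$$

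The last factor equals $\tau/(2t_0)=1$. Adding the squared bias and the variance,

$$R(n)\le(1+o(1))E\{SQ(Sn)\}\sim Q(n)\,ES^{1-s}.$$

Finally, $ES^{1-s}=2\tau t_0^{1-s}=(2-s)^{2-s}4^{s-1}$. ∎

### A.7 Proof of Theorem 5

Let $T_1$ be the efficient smoother at sample size $n$. Let $T_2$ use the same data with bandwidth $h_{\lambda n}$, where $\lambda^{1-r}=1/5$. Choose units in which $\operatorname{var}T_1=1$. By Theorem 1, for large $n$ we have $\operatorname{var}T_2\le1/4$, and both biases are bounded over the class by a constant $B$ that depends only on $K$.

Put $Z=T_1-T_2$. Then $|EZ|\le2B$, the standard deviation of $Z$ lies in $[1/2,3/2]$, and $\operatorname{cov}(T_1,Z)\ge1/2$. So the regression slope of $T_1$ on $Z$ is at least $2/9$. By joint normality,

$$\operatorname{sign}(Z)\,E\{T_1-m(x)\mid Z\}\ge1\quad\text{when }|Z|>A=2B+9(B+1)/2.$$

Hence $T_1-\operatorname{sign}(Z)1\{|Z|>A\}$ lowers the risk at every $m\in\mathcal F$ by at least $P(|Z|>A)\ge2\Phi(-2A)$. In these units $Q(n)\to1/r$, which completes the proof. ∎

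### A.8 Proof of Theorem 6

*Part (a).* Write $h=h_n$, and note that $nh\to\infty$. Both versions of the smoother reproduce affine functions. So we may replace $m$ by a function $g$ with $g(x)=0$ and Lipschitz constant at most $\Lambda$. With $U_j=(X_j-x)/h$, put

$$S_l=\frac1{nh}\sum K(U_j)U_j^l,\qquad T_l=\frac1{nh}\sum K(U_j)U_j^lg(X_j).$$

The conditional bias is $(S_2T_0-S_1T_1)/(S_0S_2-S_1^2)$. The bias in (2.1) is the same expression with each sum replaced by its mean. We have $S_l-ES_l=O_P((nh)^{-1/2})$ and $\sup_g|ET_l|=O(h)$.

Let $Z_l(s)$ be the part of $S_l$ with $U_j/s>1$. Writing $g$ as the integral of its derivative gives

$$E\sup_g|T_l-ET_l|\le\Lambda h\int\{\operatorname{var}Z_l(s)\}^{1/2}ds=O(h(nh)^{-1/2}).$$

So the two maximum biases differ by $o_P((nh)^{-1/2})$. The conditional variance is $(1+o_P(1))v(x)d_K/(nh)$ by the law of large numbers. This proves (a).

*Part (b).* Otherwise, for some $\delta\in(0,1)$ and along a subsequence, there are smoothers $w$ with maximum risk at most $(1-\delta)Q(n)$ in (2.1). Put $V=\|w\|^2/n$ and

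$$W_j^0=\frac{w(X_j)}{nf(X_j)},\qquad \xi(g)=\sum W_j^0g(X_j)-\int wg.$$

Then $E\xi(g)=0$ and $E\xi(g)^2\le n^{-1}\int w^2g^2/f$.

Divide $[0,1]$ into $k$ equal cells, and let $\mathcal P$ be the space of functions that are affine on each cell. Below, $M$ denotes constants free of $k$ and $n$. Set $W_j=W_j^0-p(X_j)/n$, where $p\in\mathcal P$ solves

$$n^{-1}\sum p(X_j)q(X_j)=\xi(q)\quad\text{for all }q\in\mathcal P.$$

An $L^2(f)$-orthonormal basis $q_i$ of $\mathcal P$ has $\sum q_i^2\le Mk$, and its empirical Gram matrix tends to the identity. So with probability tending to 1, $p$ exists and

$$n^{-1}\sum p(X_j)^2\le2\sum\xi(q_i)^2,\qquad\text{where }E\sum\xi(q_i)^2\le MkV. \tag{A.12}$$

For $m\in\mathcal F$, let $g$ be $m$ minus its piecewise linear interpolant. Then $g$ vanishes at the knots, has Lipschitz constant at most $2\Lambda$, and is bounded by $\Lambda/k$. Moreover,

$$\sum W_jm(X_j)-\int wm=\xi(g)-n^{-1}\sum p(X_j)g(X_j).$$

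The first term on the right has modulus at most $2\Lambda\int_0^1|\xi(1_{(s,s^+)})|\,ds$, where $s^+$ is the next knot after $s$. By the Cauchy–Schwarz inequality over the cells, this bound has mean at most $M\Lambda(V/k)^{1/2}$. By (A.12), the second term has a bound of the same kind. Neither bound depends on $m$.

The conditional variance for the weights $W_j^0$ has mean $V$. By Markov's inequality, it is at most $(1+\delta)V$ with probability at least $\delta/(1+\delta)$. The correction $p(X_j)/n$ changes the conditional standard deviation by $O_P((kV/n)^{1/2})$.

Fix $k$ large. Then, with probability bounded away from 0, the weights $W_j$ have maximum conditional risk at most $(1-\delta^2/2)Q(n)$. In view of (a), this contradicts the hypothesis.

*Part (c).* By (A.10), part (a) applies to $\mathcal G$. The conditional form of (A.5) has $\sum m(X_j)^2/\sigma^2(X_j)$ in place of $n\int m^2/v$. For $m=(C/D)g_{x,h_n}$, the ratio of these two quantities tends to 1 in probability, because $nh_n\to\infty$. The calculation in Lemma 3 then gives $R^*(n)\ge(1-o_P(1))Q(n)$. ∎

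## REFERENCES

Armstrong, T. B., and Kolesár, M. (2020), "Simple and Honest Confidence Intervals in Nonparametric Regression," *Quantitative Economics,* 11, 1–39.

Bertin, K., and Rivoirard, V. (2009), "Maxiset in Sup-Norm for Kernel Estimators," *TEST,* 18, 475–496.

Cline, D. B. H. (1988), "Admissible Kernel Estimators of a Multivariate Density," *The Annals of Statistics,* 16, 1421–1427.

Donoho, D. L. (1994), "Statistical Estimation and Optimal Recovery," *The Annals of Statistics,* 22, 238–270.

Donoho, D. L., and Liu, R. C. (1991), "Geometrizing Rates of Convergence, III," *The Annals of Statistics,* 19, 668–701.

Donoho, D. L., and Low, M. G. (1992), "Renormalization Exponents and Optimal Pointwise Rates of Convergence," *The Annals of Statistics,* 20, 944–970.

Ermakov, M. (2017), "On Minimax Nonparametric Estimation of Signal in Gaussian Noise," arXiv:1710.00576.

Fan, J. (1992), "Design-adaptive Nonparametric Regression," *Journal of the American Statistical Association,* 87, 998–1004.

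——— (1993), "Local Linear Regression Smoothers and Their Minimax Efficiencies," *The Annals of Statistics,* 21, 196–216.

Fuller, A. T. (1961), "Relay Control Systems Optimized for Various Performance Criteria," in *Proceedings of the First IFAC Congress* (Vol. 1), London: Butterworths, pp. 510–519.

Prékopa, A. (1973), "On Logarithmic Concave Measures and Functions," *Acta Scientiarum Mathematicarum (Szeged),* 34, 335–343.

Sacks, J., and Strawderman, W. (1982), "Improvements on Linear Minimax Estimates," in *Statistical Decision Theory and Related Topics III* (Vol. 2), New York: Academic Press, pp. 287–304.

Sacks, J., and Ylvisaker, D. (1978), "Linear Estimation for Approximately Linear Models," *The Annals of Statistics,* 6, 1122–1137.

Taibleson, M. H. (1964), "On the Theory of Lipschitz Spaces of Distributions on Euclidean n-Space, I," *Journal of Mathematics and Mechanics,* 13, 407–479.

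Zhao, L. H. (1997), "Minimax Linear Estimation in a White Noise Problem," *The Annals of Statistics,* 25, 745–755.
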